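# Dominance width in mixed integer programming

Claude

*Autonomous unpublished manuscript*

**Abstract** Presolvers compare pairs of columns in order to fix dominated variables. We ask what these comparisons say about the complexity of the whole problem. Let $w$ be the largest number of integer variables of which none dominates another, even after negating variables. We show that a rational mixed integer program of encoding length $L$ can be solved deterministically in time $(2w)^{O(w^6)}\mathrm{poly}(L)$. We also show that an infeasible system with $n_c$ continuous variables has an infeasible subsystem consisting of the bounds on the integer variables and at most $(n_c+1)(2w)^{O(w^5)}$ rows. Thus the theorems of Lenstra and of Doignon, Bell and Scarf persist, with larger bounds, when the number of integer variables is replaced by $w$. Both results are special to pairs. For dominance among three columns the problem is W[2]-hard, and no bound on the number of rows exists.

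**Mathematics Subject Classification** Primary 90C11 · 90C10; Secondary 68Q27 · 06A07 · 52A35

## 1 Introduction

A variable of a mixed integer program dominates another one if its coefficient is at most as large in the objective and in every $\le$-constraint. Value can then be shifted from the second variable to the first at no loss. Solvers use this observation locally, to fix a variable or to move a bound. Here we study programs in which such pairs are abundant, in the sense that any $w+1$ integer variables include one. Does such a program behave like a program with few integer variables?

Andersen and Andersen [2] used dominated columns in linear programming. Gamrath et al. [16] developed the technique for mixed integer programs. They showed that, for a given pair, some optimal solution has the dominating variable at its upper bound or the dominated one at its lower bound. The width of the dominance order appears in their paper only as a measure of the cost of sorting the columns. The comparison can also be applied to negated variables; see Achterberg et al. [1].

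Lenstra [19] proved that programs with a fixed number $n$ of integer variables can be solved in polynomial time. The dependence on $n$ was improved by Kannan [18] and by Reis and Rothvoss [23], among others, and Luo [20] recently obtained a deterministic $2^{O(n)}$ bound. Doignon [11], Bell [6] and Scarf [24] showed that $2^n$ rows witness the infeasibility of a pure integer system. Hoffman [17] and Averkov and Weismantel [3] treated the mixed case. For many integer variables, the main fixed-parameter algorithms rely on sparsity or block structure [9, 13].

Closest to our question are methods that group variables before calling Lenstra's algorithm. Fellows et al. [15] group equal items. Bredereck et al. [7] allow piecewise linear convex constraints, which lets them group, for example, columns that differ only in cost. Bader et al. [4], Paat et al. [22] and van der Hulst [27] impose integrality on a few linear forms instead of on all variables. As long as no variable is negated, the same idea answers our question: one integer variable per chain suffices (Theorem 1).

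With negation, grouping fails already for $w=1$, and enumerating the disjunctions of [16] gives $n^{O(w)}$ subproblems. Our main results are that the problem is nevertheless fixed-parameter tractable in $w$ (Theorem 4), and that the number of rows needed to witness infeasibility depends only on $w$ and on the number of continuous variables (Theorem 3). The bounds on the integer variables are not counted as rows. Nothing is assumed about sparsity, coefficient sizes or the continuous columns. To our knowledge, this parameter has not been studied before.

Section 2 fixes the notation, and Sect. 3 treats chains. In Sect. 4 we prove the central combinatorial statement, which replaces the parity argument of Doignon's theorem. It yields small infeasible subsystems in Sect. 5 and the algorithm in Sect. 6. Section 7 shows that neither result extends to three columns, and Sect. 8 concludes.

## 2 Notation and basics

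We consider a mixed integer program (MIP)

$$\min\{c^Tx+d^Ty \mid Ax+By\le b,\ \ \ell\le x\le u,\ \ x\in\mathbb Z^n,\ y\in\mathbb R^{n_c}\}\tag{1}$$

with $n\ge1$ and rational data of encoding length $L$. The bounds $\ell\le u$ are integral or infinite. Bounds on $y$ count as rows, and an equation counts as two rows. We write $a_j$ for column $j$ of $A$ extended by the entry $c_j$, where $c=0$ if there is no objective. Unit vectors are denoted by $\varepsilon_j$, and $[k]=\{1,\dots,k\}$.

**Definition 1** Let $i\ne j$. Variable $x_i$ *dominates* $x_j$ if $a_i\le a_j$. The two variables are *related* if $\pm a_i\pm a_j\le0$ for some choice of the two signs.

(i) The *width* $\omega$ is the largest number of integer variables of which none dominates another.

(ii) The *signed width* $w$ is the largest number of pairwise unrelated integer variables.

Clearly $1\le w\le\omega\le n$. Unlike [16], we do not distinguish between binary and general integer variables.

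An *ideal* of a partially ordered set (poset) is a downward closed subset, and ${\downarrow}S$ is the smallest ideal containing $S$. The *width* of a subset is the size of its largest antichain. A finite poset of width $k$ can be partitioned into $k$ chains [10], and such a partition can be found by bipartite matching. We use four further standard results.

- *Kannan* [18]. A MIP with $k\ge1$ integer variables can be solved deterministically in time $(2k)^{O(k)}\mathrm{poly}(L)$.
- *Erdős and Rado* [14]. Any $s!\,T^s$ distinct sets of size $s$ include $T$ sets whose pairwise intersections are all equal.
- *Ramsey.* If the edges of a complete graph on $(2w)^{2w^2}$ vertices are colored with $w$ colors, there is a monochromatic clique on $w+1$ vertices.
- *Turán.* A graph with $T$ vertices and at most $\Delta T$ edges has a stable set of size at least $T/(2\Delta+1)$.

## 3 Merging chains of dominating columns

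A set of integer variables is a *chain* if, of any two of its members, one dominates the other. The exchange step of [16, Lemma 1] shows that only the sum over a chain has to be integral.

**Theorem 1** *Let the integer variables of (1) be partitioned into chains $C_1,\dots,C_k$, and relax $x\in\mathbb Z^n$ to $\sum_{j\in C_s}x_j\in\mathbb Z$ for $s\in[k]$. Every rational solution of the relaxation can be turned, in polynomial time, into a solution of (1) whose objective value is no larger.*

*Proof* If a chain contains a fractional variable, then it contains two, say $x_i$ and $x_j$ with $a_i\le a_j$. Increase $x_i$ and decrease $x_j$ by $\min\{\lceil x_i\rceil-x_i,\ x_j-\lfloor x_j\rfloor\}$. The bounds still hold, the chain sums are unchanged, and neither a row activity nor the objective increases. One more variable is integral, so at most $n$ steps are needed. □

**Corollary 1** *Problem (1) reduces in polynomial time to a MIP with $\omega$ integer variables.*

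With the algorithm of [20, Theorem 1.1], this gives the running time $2^{O(\omega)}\mathrm{poly}(L)$. The next example shows that the signed width requires a different method.

*Example 1* Let $c=0$, $n_c=0$ and $x\in\{0,1\}^n$. Let $A$ be the $n\times n$ matrix with $-3$ on the diagonal and $3$ elsewhere. Then $a_i+a_j\ge0$ for all $i\ne j$, so $w=1$. However the variables are negated, every chain has at most two members.

Other linear forms do not help either, if they are to work for every $b$. Let $W\in\mathbb Z^{k\times n}$ with $3^k<n$. Two columns $i\neq j$ of $W$ agree modulo 3, so $\bar x=\frac13\varepsilon_i+\frac23\varepsilon_j$ satisfies $W\bar x\in\mathbb Z^k$. Put $b=A\bar x$, so that $b_j=-1$ and $b_i=1$. The only binary point satisfying row $j$ is $\varepsilon_j$, and it violates row $i$. Hence the program is infeasible, while its relaxation to $Wx\in\mathbb Z^k$ is feasible.

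## 4 Rounding midpoints

Doignon's theorem rests on the fact that any $2^n+1$ points of $\mathbb Z^n$ include two with an integral midpoint. In this section we show that, among sufficiently many suitable points, two have a midpoint that dominance can round to an integer point. The number of points needed depends only on $w$.

### 4.1 Normal form

Consider the constraints of (1), without objective and with finite bounds. Fix $x_j=\ell_j$ if $a_j\ge0$, and otherwise fix $x_j=u_j$ if $a_j\le0$. Remove all fixed variables, including those with $\ell_j=u_j$. Negate variables so that the first nonzero entry of each column is positive, shift the lower bounds to zero, and sort the columns in nondecreasing lexicographic order.

These steps do not increase the signed width, and they preserve the feasibility or infeasibility of every subset of the rows. We say that the resulting system is in *normal form*. If no integer variable is left, it is a linear program and our results are immediate. Otherwise put $X=\{x\in\mathbb Z^n\mid 0\le x\le u\}$, where now $u\ge1$.

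Write $i\prec j$ if $i<j$ and $a_i\le a_j$. This is a partial order on $[n]$ in which the dominating variables are the *small* elements. Two indices $i\ne j$ are *in conflict* if $a_i+a_j\ge0$. Since $a_i+a_j\le0$ cannot occur in normal form, two variables are related if and only if they are comparable or in conflict. A *configuration* is an ideal that contains no conflicting pair. This term comes from the theory of event structures [8, 21].

**Definition 2** A vector $g\in\mathbb R^n$ is *monotone* if $g_i\le g_j$ whenever $i\prec j$, and $g_i+g_j\ge0$ whenever $i$ and $j$ are in conflict. We write $z\trianglelefteq x$ if $g^Tz\le g^Tx$ for all monotone $g$. A point $x\in X$ is *sorted* if $x_j>0$ implies that $x_i=u_i$ for all $i\prec j$ and that $x_i=0$ for all $i$ in conflict with $j$.

Every nonnegative combination of rows of $A$ is monotone. So is the vector $\phi$ with $\phi_j=(1+\|u\|_\infty)^j$, which we use to break ties. The map $x\mapsto\phi^Tx$ is injective on $X$.

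**Lemma 1** *For a system in normal form with signed width at most $w$, the following hold.*

(i) *Every configuration has width at most $w$.*

(ii) *The ideals ${\downarrow}j$, the supports of sorted points, and the sets $\mathrm{neg}(g)=\{j\mid g_j<0\}$ for monotone $g$ are configurations.*

(iii) *If $x\in X$ is not sorted, there is $z\in X$ with $z\trianglelefteq x$, $\phi^Tz<\phi^Tx$ and $\mathrm{supp}(z)\subseteq{\downarrow}\mathrm{supp}(x)$.*

*Proof* (i) An antichain in a configuration consists of pairwise unrelated variables.

(ii) If $i,i'\preceq j$ are in conflict, then $2a_j\ge a_i+a_{i'}\ge0$, which the normal form excludes. The other two claims follow directly from Definition 2.

(iii) Let $i$ and $j$ violate the definition of a sorted point. Take $z=x+\varepsilon_i-\varepsilon_j$ if $i\prec j$, and $z=x-\varepsilon_i-\varepsilon_j$ if they are in conflict. □

### 4.2 Strands

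Although each configuration has small width, the whole poset may need many chains. We choose these chains so that each configuration meets only a few of them. The construction is modeled on the heavy path decomposition of trees [26].

**Lemma 2** *Let a finite poset $E$ be the union of ideals $I_1,\dots,I_N$. One can compute in polynomial time a partition of $E$ into chains, called strands, with the following property. For every $k$ such that all $I_p$ have width at most $k$, every ideal of width at most $k$ meets at most $2k^2(\log_2N+1)$ strands.*

*Proof* Let $\mu(e)$ be the number of indices $p$ with $e\in I_p$, and call $\lfloor\log_2\mu(e)\rfloor$ the level of $e$. A *root* is an element that is minimal within its level. Assign every $e$ to one root $v\preceq e$ of the same level. For each root, partition the elements assigned to it into as few chains as possible. These chains are the strands.

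Let $Y$ be an antichain of elements assigned to a root $v$ of level $l$. Each $I_p$ contains at most $k$ elements of $Y$, and it contains none unless $v\in I_p$. Hence

$$2^l|Y|\le\sum_{e\in Y}\mu(e)\le k\mu(v)<2^{l+1}k,$$

so fewer than $2k$ strands belong to $v$. An ideal can meet these strands only if it contains $v$. The roots of one level form an antichain, so an ideal of width at most $k$ contains at most $k$ roots per level. There are at most $\log_2N+1$ levels. □

### 4.3 Pairing ideals

Suppose that the variables can be split into $k$ classes of pairwise related variables. Then one can argue with the parities of the $k$ class sums. Unfortunately, $k$ is not bounded in terms of $w$.

*Example 2* Let $H$ be a triangle-free graph with at least three vertices. Take one column for each vertex. Take one row for each vertex and each edge, with entry $-1$ on the vertices involved and $+1$ elsewhere. Two variables are related if and only if they are not adjacent in $H$. Thus $w\le2$, whereas $k$ is at least the chromatic number of $H$, which can be arbitrarily large.

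We therefore partition each ideal into chains separately. The difficulty is that an element shared by two ideals may lie in differently numbered chains of the two partitions. We will select two ideals for which every such disagreement comes with spare elements that can repair it.

**Theorem 2** *There is an absolute constant $\gamma\in\mathbb N$ such that the following holds with $h(w)=(2w)^{\gamma w^5}$. Let $E$ be a finite poset in which certain unordered pairs, including all comparable pairs, are called related. Assume that any $w+1$ elements include a related pair. If $I_1,\dots,I_N$ are ideals of width at most $w$ and $N\ge h(w)$, then for some $p\ne q$ the symmetric difference $I_p\triangle I_q$ can be partitioned into related pairs.*

*Proof* We may assume that $N=h(w)$ and $E=I_1\cup\dots\cup I_N$. Take the strands of Lemma 2 and put $\Lambda=2w^2(\log_2N+1)$. For each strand $\sigma$, the ideal ${\downarrow}\sigma$ lies in some $I_p$. It therefore has width at most $w$ and meets at most $\Lambda$ strands. The least element of a strand is its *foot*. An ideal meets a strand if and only if it contains its foot.

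*Step 1: Marks.* Partition each $I_p$ into possibly empty chains $C_{p\alpha}$, $\alpha\in[w]$, called its *lanes*. The largest element of a nonempty lane is its *top* $t_{p\alpha}$. Let $R_{p\alpha}$ consist of the $w+1$ largest elements of the lane, or of the whole lane if it is shorter. Put $R_p=\bigcup_\alpha R_{p\alpha}$ and

$$D_{p\alpha}=\begin{cases}\{e\in E\mid e\prec\min R_{p\alpha}\}&\text{if }|R_{p\alpha}|=w+1,\\ \emptyset&\text{otherwise.}\end{cases}$$

Then $D_{p\alpha}$ is an ideal, and $C_{p\alpha}\setminus R_{p\alpha}\subseteq D_{p\alpha}\subseteq I_p$.

A *mark* is a pair consisting of a strand and a number in $\{0,\dots,w\}$. The set $M_p$ consists of the following marks.

- (M1) The mark $(\sigma,0)$ for each strand $\sigma$ that meets $R_p$.
- (M2) For each $\beta\in[w]$, the marks $(\sigma,\beta)$ for which the foot of $\sigma$ is minimal among the feet lying in $I_p\setminus D_{p\beta}$.
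- (M3) For $\alpha,\beta\in[w]$, call a strand an *$(\alpha,\beta)$-candidate* for $p$ if it meets $C_{p\alpha}$, avoids $R_p$, and has its foot in $D_{p\beta}$. Order these candidates by their largest element in $C_{p\alpha}$. Take $(\sigma,0)$ for the $3w$ highest candidates, or for all candidates if there are fewer.

For fixed $\beta$, the feet in (M2) form an antichain in $I_p$. Hence $|M_p|\le w(w+1)+w^2+3w^3\le m$, where $m=6w^3$.

*Step 2: Choosing $p$ and $q$.* Put

$$\Delta=(w+1)(m+1)\Lambda,\qquad \Theta=(m+1)^w2^{w^2+w},\qquad T=(2\Delta+1)\,\Theta\,(2w)^{2w^2}.$$

Then $\log_2\big((m+1)!\,T^{m+1}\big)=O(w^5\log 2w+w^3\log\log N)$. This is at most $\log_2N$ for all $w$ once $\gamma$ is large enough.

Pad each $M_p$ to size $m+1$ with dummy elements of its own, and apply the Erdős–Rado theorem. We obtain a set $S$ of $T$ indices and a set $M$ such that $M_p\cap M_q=M$ for all distinct $p,q\in S$. Call the strands occurring in $M$ *kernel strands*, and let $Z$ be the ideal they generate.

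For each $q$, the set $Z\cup I_q$ meets at most $(m+1)\Lambda$ strands, which carry at most $\Delta$ marks. Each mark outside $M$ lies in at most one $M_p$ with $p\in S$. Join distinct $p,q\in S$ by an edge if they violate the following condition.

> (a) Every strand occurring in $M_p\setminus M$ avoids $Z\cup I_q$, and every strand occurring in $M_q\setminus M$ avoids $Z\cup I_p$.

This graph has at most $\Delta T$ edges. By Turán's theorem, there are $\Theta(2w)^{2w^2}$ indices of which any two satisfy (a).

The ideal $I_p\cap Z$ has at most $w$ maximal elements. It therefore lies in an ideal $Z_p\subseteq Z$ generated by at most $w$ kernel strands. There are at most $(m+1)^w$ such ideals, and for each of them we fix a partition into $w^2$ possibly empty chains. The *type* of $p$ consists of the ideal $Z_p$, the parities of the numbers of elements of $I_p$ in its $w^2$ chains, and the parities of the $w$ numbers $|C_{p\alpha}\setminus Z|$.

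There are at most $\Theta$ types, so $(2w)^{2w^2}$ of the remaining indices share a type. For any two of them, $(I_p\triangle I_q)\cap Z$ lies in $Z_p=Z_q$ and has an even number of elements in each of its chains. Hence they satisfy the next two conditions.

> (b) The set $(I_p\triangle I_q)\cap Z$ can be partitioned into comparable pairs.
>
> (c) $|C_{p\alpha}\setminus Z|\equiv|C_{q\alpha}\setminus Z|\pmod2$ for all $\alpha$.

Some two of these indices also satisfy the following condition.

> (d) For every $\alpha$ for which both $t_{p\alpha}$ and $t_{q\alpha}$ exist, they are equal or related.

Otherwise we could color each pair of indices by a value $\alpha$ for which (d) fails. A monochromatic clique would then give $w+1$ distinct, pairwise unrelated tops.

Fix $p\ne q$ satisfying (a)–(d), and put

$$F_p=I_p\setminus(Z\cup I_q),\qquad F_q=I_q\setminus(Z\cup I_p),\qquad J=(I_p\cap I_q)\setminus Z.$$

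By (b), it remains to partition $F_p\cup F_q$ into related pairs. Note that $F_p$ is upward closed in $I_p$, and $F_q$ is upward closed in $I_q$. By (a),

$$\text{a strand occurring in }M_p\text{ lies in }Z\text{ or avoids }Z\cup I_q,\tag{2}$$

and the same holds with $p$ and $q$ exchanged.

*Step 3: Spare elements.* We claim that if $e\in J$ lies in $C_{p\alpha}$ and in $C_{q\beta}$, then $D_{p\alpha}\cap D_{p\beta}$ contains $3w$ elements of $F_p\setminus R_p$.

Let $\sigma$ be the strand of $e$, and let $f$ be its foot. By (2), $\sigma$ occurs neither in $M_p$ nor in $M_q$. By (M1) it avoids $R_p$ and $R_q$. Thus $e\in D_{q\beta}$, and so $f\in D_{q\beta}$.

Suppose that $f\notin D_{p\beta}$. Since $f\in I_p$, rule (M2) gives a mark $(\sigma',\beta)\in M_p$ whose strand has a foot $f'\preceq f$. As $f'\in I_q$, condition (a) forces $(\sigma',\beta)\in M\subseteq M_q$. Only (M2) produces marks with a nonzero number, so $f'\notin D_{q\beta}$. This contradicts $f'\preceq f\in D_{q\beta}$.

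Hence $f\in D_{p\beta}$, and $\sigma$ is an $(\alpha,\beta)$-candidate for $p$ that (M3) did not select. So (M3) selected $3w$ candidates, each with an element of $C_{p\alpha}\setminus R_p$ above $e$. Since $e\notin Z$, none of these strands lies in $Z$, and by (2) they all avoid $Z\cup I_q$. Their feet therefore lie in $F_p\setminus R_p$. The feet lie in $D_{p\beta}$ by the definition of a candidate. They lie in $D_{p\alpha}$ because this ideal contains $C_{p\alpha}\setminus R_p$. This proves the claim.

*Step 4: Correcting parities.* Distribute $F_p$ over $w$ bins, starting with $F_p\cap C_{p\alpha}$ in bin $\alpha$. Let $\pi_p\in\mathbb F_2^w$ be the vector of parities of these sets, and define $\pi_q$ likewise. Since $I_p\setminus Z$ is the disjoint union of $F_p$ and $J$, and similarly for $q$, condition (c) gives

$$\pi_p+\pi_q=\sum_{e\in J}\big(\varepsilon_{\alpha(e)}+\varepsilon_{\beta(e)}\big),$$

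where $e\in C_{p\alpha(e)}\cap C_{q\beta(e)}$. All terms have even weight, so they span a space of dimension at most $w-1$. Hence at most $w-1$ of the terms already sum to $\pi_p+\pi_q$.

Process these terms one by one, moving two elements for each. For a term $\varepsilon_\alpha+\varepsilon_\beta$, more than $w$ of the $3w$ elements from Step 3 have not been used yet. Two of them lie in the same bin. Put one into bin $\alpha$ and the other into bin $\beta$. This changes the parity vector of the bins by exactly $\varepsilon_\alpha+\varepsilon_\beta$.

At the end, the parity vector of the bins is $\pi_q$. Moreover, bin $\alpha$ consists of $F_p\cap R_{p\alpha}$ and a set $G_\alpha\subseteq D_{p\alpha}$.

*Step 5: Pairing.* If $G_\alpha\ne\emptyset$, then $R_{p\alpha}$ has $w+1$ elements, and all of them lie in $F_p$ because $F_p$ is upward closed. Remove comparable pairs from $G_\alpha$ until an antichain remains. It has at most $w$ elements, and we pair them with distinct elements of $R_{p\alpha}\setminus\{t_{p\alpha}\}$.

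Whether or not $G_\alpha$ was empty, the rest of bin $\alpha$ is now empty or a chain containing $t_{p\alpha}$. We pair it internally, leaving $t_{p\alpha}$ over if the bin is odd. Likewise, $F_q\cap C_{q\alpha}$ is empty or a chain containing $t_{q\alpha}$. We pair it internally, leaving $t_{q\alpha}$ over if it is odd.

By Step 4, the same values of $\alpha$ are odd on both sides. For each of them, $t_{p\alpha}\in F_p$ and $t_{q\alpha}\in F_q$ are distinct, so they are related by (d). These pairs complete the partition. □

**Corollary 2** *Let a system in normal form have signed width at most $w$. Among any $h(w)$ sorted points there are two, $x$ and $x'$, for which some $z\in X$ satisfies*

$$z\trianglelefteq\tfrac12(x+x')\qquad\text{and}\qquad\mathrm{supp}(z)\subseteq\mathrm{supp}(x)\cup\mathrm{supp}(x').$$

*Proof* Let $E=\{(j,s)\mid j\in[n],\ s\in[u_j]\}$. Put $(i,r)\prec(j,s)$ if $i\prec j$, or if $i=j$ and $r<s$. Call two elements related if they are comparable or their variables are in conflict. Then any $w+1$ elements include a related pair.

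For a sorted point $x$, the set $I(x)=\{(j,s)\mid s\le x_j\}$ is an ideal, and it has width at most $w$ by Lemma 1. Theorem 2 gives two points $x,x'$ and a partition of $I(x)\triangle I(x')$ into related pairs.

Let $K$ consist of $I(x)\cap I(x')$ and the smaller element of each comparable pair of the partition. Let $z_j$ be the number of elements $(j,s)$ in $K$. Then $z\in X$, and its support is as claimed.

Let $g$ be monotone. An element of $I(x)\cap I(x')$ contributes equally to $g^Tz$ and to $\frac12g^T(x+x')$. A pair with variables $i$ and $j$ contributes $\frac12(g_i+g_j)$ to $\frac12g^T(x+x')$. To $g^Tz$ it contributes $\min\{g_i,g_j\}$ if it is comparable, and $0\le\frac12(g_i+g_j)$ otherwise. Hence $g^Tz\le\frac12g^T(x+x')$. □

## 5 Small infeasible subsystems

Let the system be in normal form. We eliminate the continuous variables by means of the polytope

$$P=\{\lambda\ge0\mid\lambda^TB=0,\ \mathbf 1^T\lambda=1\}.$$

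Its vertices have polynomial encoding length and at most $n_c+1$ nonzero entries. If $P=\emptyset$, then by Farkas' lemma every $x\in X$ extends to a solution. We therefore assume $P\neq\emptyset$ and define, using linear programming duality,

$$\delta(x)=\max_{\lambda\in P}\lambda^T(Ax-b)=\min_{y,\eta}\{\eta\mid Ax+By-\eta\mathbf 1\le b\}.\tag{3}$$

A point $x\in X$ extends to a solution if and only if $\delta(x)\le0$. The function $\delta$ is convex, and $z\trianglelefteq x$ implies $\delta(z)\le\delta(x)$.

For an ideal $V\subseteq[n]$, put $X_V=\{x\in X\mid\mathrm{supp}(x)\subseteq V\}$. The following procedure adapts the greedy construction of certificates by Basu et al. [5].

**Procedure Certify**$(V)$. For $s=1,2,\dots$ do the following.

1. Let $X^s=\{x\in X_V\mid g_r^Tx<g_r^Tx^r\text{ for all }r<s\}$. If $X^s=\emptyset$, return $\lambda_1,\dots,\lambda_{s-1}$.
2. Let $x^s\in X^s$ minimize the pair $(\delta(x),\phi^Tx)$ lexicographically. If $\delta(x^s)\le0$, return $x^s$.
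3. Let $\lambda_s$ be a vertex of $P$ attaining $\delta(x^s)$, and put $g_s=A^T\lambda_s$.

**Lemma 3** *All points $x^s$ are sorted, and there are fewer than $h(w)$ of them. If the procedure returns multipliers, then every $x\in X_V$ satisfies $\lambda_r^T(Ax-b)>0$ for at least one of them.*

*Proof* The vectors $g_r$ are monotone and $V$ is an ideal. If $x^s$ were not sorted, Lemma 1(iii) would give a better point of $X^s$.

Since $X^{s+1}\subseteq X^s\setminus\{x^s\}$ and $\phi$ separates the points of $X$, the pairs $(\delta(x^s),\phi^Tx^s)$ increase strictly in the lexicographic order. We also have

$$g_r^Tx^s\le g_r^Tx^r\quad\text{for all }r,s,\text{ with strict inequality if }r<s.\tag{4}$$

For $r<s$ this is the definition of $X^s$. For $r\ge s$ it follows from

$$\lambda_r^T(Ax^s-b)\le\delta(x^s)\le\delta(x^r)=\lambda_r^T(Ax^r-b).$$

Suppose that $h(w)$ points are generated. Corollary 2 gives $s<t$ and $z\in X_V$ with $z\trianglelefteq\frac12(x^s+x^t)$. By (4) we have $g_r^Tz<g_r^Tx^r$ for all $r<t$, so $z\in X^t$. The pair $(\delta(z),\phi^Tz)$ is componentwise at most the average of the pairs of $x^s$ and $x^t$. That average is lexicographically smaller than the pair of $x^t$. This contradicts the choice of $x^t$.

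Finally, if $X^s=\emptyset$, then each $x\in X_V$ satisfies $g_r^Tx\ge g_r^Tx^r$ for some $r<s$. This gives $\lambda_r^T(Ax-b)\ge\delta(x^r)>0$. □

**Theorem 3** *If (1) is infeasible and has signed width $w$, then at most $(n_c+1)h(w)=(n_c+1)(2w)^{O(w^5)}$ rows of $Ax+By\le b$ are already infeasible together with $\ell\le x\le u$ and $x\in\mathbb Z^n$.*

*Proof* If the bounds are finite, drop the objective, pass to the normal form and run Certify$([n])$. By Lemma 3, the rows in the supports of the returned multipliers form the required subsystem.

If some bounds are infinite, apply this argument to an increasing sequence of finite boxes whose union is the given box. There are only finitely many sets of rows, so one set is obtained infinitely often. That set is infeasible on the whole box. □

*Remark 1* The factor $h(w)$ can be replaced by $2^\omega$. The $\omega$ chains of the original problem remain classes of pairwise related variables in the normal form. Among $2^\omega+1$ sorted points, two have class sums of equal parities, and this gives the pairing needed in Corollary 2. No factor below $2^w$ is possible in general. Indeed, the classical system of the $2^n$ rows $\sum_j\pm(2x_j-1)\le n-1$ has $w=\omega=n$, and each of its rows is needed for infeasibility.

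## 6 Generating columns

The algorithm solves the problem on a growing ideal $V$ of variables. Lemma 3 limits the number of strands that are added in a round, and Lemma 2 limits the number of rounds. We first bound the cost of one round. Let $w(V)\le w$ be the largest number of pairwise unrelated elements of $V$.

**Lemma 4** *If the ideal $V$ has $\nu$ maximal elements, then $w(V)$ can be computed, and Certify$(V)$ can be executed, in time $(\nu+1)^{w+1}h(w)^{O(1)}\mathrm{poly}(L)$. The value of $w$ need not be known.*

*Proof* By Lemma 1, a minimum chain partition of $V$ has at most $\nu w$ chains. For $k=1,2,\dots$ we test whether some $k$ of these chains have pairwise unrelated representatives. We stop at the first $k$ for which the answer is no, which is $w(V)+1$.

For a given set of chains, we repeatedly inspect their least remaining elements.

- If a chain is empty, the test fails.
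- If two of the least elements are in conflict, the test fails, since conflicts are inherited by larger elements.
- If $i\prec j$ for two of them, we delete $i$, since it lies below every remaining element of the chain of $j$.
- Otherwise they are the required representatives.

This takes time $(\nu w+1)^{w+1}\mathrm{poly}(L)$ in total.

We now compute $x^s$. If it exists, it is sorted, so its support has at most $w(V)$ maximal elements. The support therefore lies in an ideal $U$ generated by at most $w(V)$ maximal elements of $V$. There are at most $(\nu+1)^w$ such ideals. For each of them we optimize over $X^s\cap X_U$, and we keep the best result. If all these sets are empty, then so is $X^s$.

After scaling $g_r$ to be integral, the strict inequalities become $g_r^Tx\le g_r^Tx^r-1$. By (3), the optimization then amounts to two MIPs. The first minimizes $\eta$, and the second minimizes $\phi^Tx$ with $\eta$ fixed at its optimal value. Both have encoding length at most $h(w)\,\mathrm{poly}(L)$.

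All their rows and objectives are monotone in $x$, so chains of $\prec$ are chains in the sense of Theorem 1. The ideal $U$ has width at most $w^2$. Theorem 1 and Kannan's algorithm therefore solve each MIP in time $(2w)^{O(w^2)}h(w)^{O(1)}\mathrm{poly}(L)$. The vertex $\lambda_s$ is found by linear programming, and there are at most $h(w)$ iterations. □

**Theorem 4** *A rational MIP of the form (1) with signed width $w$ can be solved deterministically in time $(2w)^{O(w^6)}\mathrm{poly}(L)$. The degree of the polynomial is an absolute constant, and the algorithm does not need to know $w$.*

*Proof* We first reduce to feasibility, using standard facts [25, Chaps. 16 and 17]. A feasible rational MIP has a solution of polynomial encoding length. It is unbounded if and only if its linear relaxation is unbounded, and otherwise it has an optimal solution of polynomial encoding length. We may thus impose finite bounds on $x$ and use bisection on the objective value. Writing the objective as a row does not change the signed width. It therefore suffices to find a solution of a system in normal form with $P\ne\emptyset$, or to decide that there is none.

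Compute the strands of Lemma 2 for the $n$ ideals ${\downarrow}j$, and let $k_0\le w$ be the largest width of these ideals. Start with $V=\emptyset$, and perform the following steps in round $r=1,2,\dots$

1. Put $k=\max\{k_0,w(V)\}$. If $r-1>2k^2(\log_2n+1)$, report infeasibility.
2. Run Certify$(V)$. If it returns a point, extend that point to a solution and stop.
3. For each returned $\lambda_s$, determine the minimal elements of $\mathrm{neg}(g_s)\setminus V$. Then add ${\downarrow}\sigma$ to $V$ for every strand $\sigma$ that contains one of these elements.

*Correctness.* Since $k\le w$, the algorithm stops after $O(w^2\log 2n)$ rounds. We must show that a feasible system is never reported to be infeasible. By Lemma 1(iii), a feasible system has a sorted point $x^*$ with $\delta(x^*)\le0$. Let $I$ be its support.

Consider a round that reaches step 3. Let $x'\in X_V$ arise from $x^*$ by setting all entries outside $V$ to zero. By Lemma 3 there is an $s$ with

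$$\lambda_s^T(Ax'-b)>0\ge\lambda_s^T(Ax^*-b).$$

Thus $g_s^T(x^*-x')<0$, so $I$ meets $\mathrm{neg}(g_s)\setminus V$. Being an ideal, $I$ contains a minimal element of this set. The strand of that element meets $I$, was not contained in $V$ before the round, and is contained in $V$ afterwards.

At the start of round $r$, the ideal $I\cap V$ therefore meets at least $r-1$ strands. It is a configuration inside $V$, so its width is at most $w(V)\le k$. Lemma 2 gives $r-1\le2k^2(\log_2n+1)$. Hence step 1 does not report infeasibility.

*Running time.* Each set $\mathrm{neg}(g_s)$ has width at most $w$ by Lemma 1. A round therefore adds at most $wh(w)$ ideals ${\downarrow}\sigma$, each of which has a single maximal element. So $V$ always has $\nu=O(w^3h(w)\log 2n)$ maximal elements. By Lemma 4, the total time is

$$h(w)^{O(w)}(\ln 2n)^{w+1}\mathrm{poly}(L).$$

The exponential series gives $(\ln 2n)^{w+1}\le(w+1)!\cdot2n$, and the claim follows. □

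## 7 Dominance among three columns

A more generous notion of dominance gives a smaller parameter, so it is natural to ask how far Theorems 3 and 4 extend. Rescaling columns cannot be allowed. In a subset sum problem all columns are positive multiples of each other, so width one would already be NP-hard.

The next possibility is to keep the coefficients $\pm1$ and to compare three columns. Let $w_3\le w$ be the largest size of a set of integer variables that contains no related pair and no three distinct variables with $\pm a_i\pm a_j\pm a_k\le0$ for some choice of signs.

**Theorem 5** *Feasibility of pure binary programs is W[2]-hard with respect to $w_3$. Moreover, there are infeasible binary programs with $w_3\le2$ and arbitrarily many rows that become feasible when any one row is deleted.*

*Proof* It is W[2]-hard with respect to $k$ to decide whether a graph $G$ on the vertex set $[N]$ has a dominating set of size at most $k$ [12]. Put $\kappa_{rv}=1$ if $r=v$ or if $r$ and $v$ are adjacent, and put $\kappa_{rv}=2$ otherwise. Take $k$ groups of binary variables $x_{iv}$, $i\in[k]$, $v\in[N]$, with the rows

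$$-\sum_{v\in[N]}2^vx_{iv}\le-1\quad(i\in[k]),\qquad\quad\sum_{i\in[k]}\sum_{v\in[N]}\kappa_{rv}x_{iv}\le2k-1\quad(r\in[N]).$$

A dominating set $v_1,\dots,v_k$, with repetitions allowed, gives a solution by setting exactly the variables $x_{iv_i}$ to one.

Conversely, in any solution each group selects at least one vertex. Row $r$ of the second family then forces some group to contribute exactly $1$. That group selects a single vertex, and this vertex is equal or adjacent to $r$. Hence the groups that select a single vertex provide a dominating set of size at most $k$.

For $v<v'<v''$ we have $-2^{v''}\le-2^v-2^{v'}$ and $\kappa_{rv''}\le2\le\kappa_{rv}+\kappa_{rv'}$. Thus the column of $x_{iv''}$ is at most the sum of the columns of $x_{iv}$ and $x_{iv'}$. It follows that $w_3\le2k$, which proves the first claim.

For the second claim, take $k=1$ and let $G$ be the complement of a perfect matching. The system has $N+1$ rows and is infeasible. Without the first row, $x=0$ is a solution. Without the row of vertex $r$, selecting the matching partner of $r$ is a solution. □

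## 8 Conclusions

The pairwise comparisons made by a dominating columns presolver determine a parameter that can take the place of the number of integer variables in two basic theorems of integer programming. Without negation this follows from a reformulation. With negation it follows from a pairing theorem for ideals, combined with column generation. Comparisons of three columns do not give such a parameter, where the algorithmic part of this statement assumes FPT $\ne$ W[2].

These results are structural, and we report no computations. The width is typically large on the instances considered in [16], and the dependence on $w$ in Theorem 4 is far from practical. Theorem 1, in contrast, applies to any chains that a presolver happens to find.

We have not optimized the exponents. It remains open whether Theorem 3 holds with $2^w$ in place of $h(w)$, and whether the running time can be reduced to $2^{O(w)}\mathrm{poly}(L)$.
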